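# A Short Proof of Strong Duality for Set-Valued Fractional Programs with Admissible Denominators

Claude

*Autonomous unpublished manuscript*

In this paper, the strong duality theorem of Bhatia and Mehra for set-valued fractional programming is proved in a few lines, without preinvexity, a Slater point, or separation. We assume only that division by the optimal denominator maps the ordering cone into its closure. This is automatic for the nonnegative orthant, and the original proof uses it without stating it. It cannot be omitted: for every cone and denominator violating it, we give an affine counterexample to the theorem as printed. Under the original hypotheses and two scaling conditions, again automatic for the orthant, we also treat the dual in which the Lagrangian is minimized over the whole domain.

## 1. INTRODUCTION AND PRELIMINARIES

Lagrangian duality for set-valued functions was developed by Corley [4], and Lin [7] gave a theorem of the alternative for cone-convex set-valued functions. Later, Hernández, Löhne, Rodríguez-Marín, and Tammer [6] derived strong duality from stability, and Schrage [10] gave a short common treatment of several multiplier rules. These arguments rest on the separation of convex sets.

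Fractional programs are commonly handled by the parametric method; see Dinkelbach [5], Bector [1], and Chandra, Craven, and Mond [3]. Bhatia and Mehra [2] combined the two lines of work to obtain a strong duality theorem for fractional programs with preinvex set-valued data [2, Theorem 3.3]. Their proof passes through a parametric problem, a Farkas–Minkowski theorem, a Slater argument, complementary slackness, and the construction of a rank-one multiplier. We know of no shorter published proof of this theorem.

We show that all five steps can be dropped. The dual of [2] minimizes the Lagrangian over the *feasible* set, so the zero operator already serves as a multiplier. Only weak duality is left to prove. That a constraint already enforced needs no multiplier is a familiar principle, but we have not seen it applied to this theorem.

The statement also needs a correction. It is printed for any pointed convex cone $\Omega$ with nonempty interior, while steps (3.4) and (3.15) of [2] assume that componentwise division by the denominator $z_0$ preserves $\Omega$. For arbitrary cones the printed statement is false. We prove it under the weaker assumption $\Omega/z_0\subset\operatorname{cl}\Omega$ (Theorem 3.2), and we give a counterexample for every other pair $(\Omega,z_0)$ (Theorem 3.3). The short proof therefore covers every cone and denominator for which the theorem is valid.

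One may prefer to minimize the Lagrangian over the whole domain. Theorem 3.5 treats that dual, using preinvexity, a Slater point, and two scaling conditions. Its proof is a version of the classical separation argument, and it is not needed for the theorem of [2].

Products and quotients of vectors in $R^p$ are taken componentwise. Throughout, $\Omega\subset R^p$ and $\Lambda\subset R^m$, with $p,m\ge1$, are pointed convex cones with nonempty interiors. They need not be closed. We write $a<b$ when $b-a\in\operatorname{int}\Omega$. Since $\Omega$ is pointed, $0\notin\operatorname{int}\Omega$. For $A\subset R^p$, put

$$\text{W-Min}\,A=\{a\in A\mid \text{no } b\in A \text{ satisfies } b<a\},$$

$$\text{W-Max}\,A=\{a\in A\mid \text{no } b\in A \text{ satisfies } a<b\}.$$

We need one standard fact.

LEMMA 1.1. $\operatorname{cl}\Omega+\operatorname{int}\Omega\subset\operatorname{int}\Omega$.

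*Proof.* Let $a\in\operatorname{cl}\Omega$ and $b\in\operatorname{int}\Omega$. Take $a'\in\Omega$ so close to $a$ that $b+a-a'\in\operatorname{int}\Omega$. Then $a+b$ lies in $a'+\operatorname{int}\Omega$, which is an open subset of $\Omega$. ∎

DEFINITION 1.1 [2]. Let $\eta:R^n\times R^n\to R^n$. A set $E_0\subset R^n$ is *invex* with respect to $\eta$ if $x_2+\theta\eta(x_1,x_2)\in E_0$ whenever $x_1,x_2\in E_0$ and $\theta\in[0,1]$. A set-valued function $F$ on such a set is *$\Omega$-preinvex* if, for all these $x_1,x_2,\theta$,

$$\theta F(x_1)+(1-\theta)F(x_2)\subset F\big(x_2+\theta\eta(x_1,x_2)\big)+\Omega.$$

The definition for $\Lambda$ is the same.

## 2. ADMISSIBLE DENOMINATORS

In this section, we isolate the property of the ordering cone on which fractional duality depends.

DEFINITION 2.1. A vector $z\in\operatorname{int}R^p_+$ is *admissible* for $\Omega$ if $\xi/z\in\operatorname{cl}\Omega$ for every $\xi\in\Omega$.

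EXAMPLE 2.1. Every $z\in\operatorname{int}R^p_+$ is admissible for $R^p_+$. On the other hand, let

$$\Omega=\{(a,b)\in R^2\mid a\ge0,\ a+b\ge0\},\qquad z=(2,1).$$

Then $\xi=(4,-4)\in\Omega$, but $\xi/z=(2,-4)\notin\operatorname{cl}\Omega$. Thus $z$ is not admissible, although $R^2_+\subset\Omega$ and $z\in\operatorname{int}\Omega$.

By an *orthant* we mean a set $\{a\in R^p\mid\sigma_ia_i\ge0 \text{ for all } i\}$ with fixed signs $\sigma_i=\pm1$. The next result is used only in Corollary 3.4.

THEOREM 2.1. *Let $\Omega$ be closed. Then every $z\in\operatorname{int}R^p_+$ is admissible if and only if $\Omega$ is an orthant.*

*Proof.* Division by $z$ preserves signs, hence every orthant.

Conversely, let every $z$ be admissible. Then $c\Omega\subset\Omega$ for all $c\in\operatorname{int}R^p_+$ and, by closedness, for all $c\in R^p_+$. Choose $d\in\operatorname{int}\Omega$ with no zero coordinate. The orthant $Q=\{cd\mid c\in R^p_+\}$ lies in $\Omega$. If $a\in\Omega\setminus Q$, then $a_id_i$ is negative for some $i$. Taking for $c$ the $i$th unit vector gives $0\ne ca\in\Omega\cap(-Q)$, contrary to pointedness. Hence $\Omega=Q$. ∎

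## 3. LAGRANGIAN DUALITY

Let $E_0\subset R^n$. Let $F,G:E_0\to2^{R^p}$ and $H:E_0\to2^{R^m}$ have nonempty values, with $F(x)\subset R^p_+$ and $G(x)\subset\operatorname{int}R^p_+$. The primal problem is

$$\text{W-Min}\bigcup_{x\in E}\frac{F(x)}{G(x)},\qquad E=\{x\in E_0\mid H(x)\cap(-\Lambda)\ne\emptyset\},\tag{FP}$$

where $F(x)/G(x)=\{y/z\mid y\in F(x),\ z\in G(x)\}$.

DEFINITION 3.1. A point $x_0\in E$ is *weakly efficient* for (FP), with numerator $y_0\in F(x_0)$ and denominator $z_0\in G(x_0)$, if

$$\frac{y_0}{z_0}\in\text{W-Min}\bigcup_{x\in E}\frac{F(x)}{G(x)}.$$

Let $L$ be the set of linear maps $s:R^m\to R^p$ with $s(\Lambda)\subset\Omega$. For $s\in L$, put

$$\psi(s)=\text{W-Min}\left\{\frac{y+s(w)}{z}\;\middle|\;x\in E,\ y\in F(x),\ z\in G(x),\ w\in H(x)\right\}.\tag{3.1}$$

The dual problem of [2] is

$$\text{W-Max}\bigcup_{s\in L}\psi(s).\tag{DFP}$$

We begin with weak duality. The argument is the usual one, as in [2, Theorem 3.2], with the condition on the denominator made explicit.

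THEOREM 3.1 (Weak Duality Theorem). *Let $x_0\in E$, $y_0\in F(x_0)$, and $z_0\in G(x_0)$, with $z_0$ admissible. Then $y_0/z_0\not<v$ for all $s\in L$ and $v\in\psi(s)$.*

*Proof.* Take $w_0\in H(x_0)\cap(-\Lambda)$, so that $s(-w_0)\in\Omega$. If $y_0/z_0<v$, then

$$v-\frac{y_0+s(w_0)}{z_0}=\left(v-\frac{y_0}{z_0}\right)+\frac{s(-w_0)}{z_0}\in\operatorname{int}\Omega+\operatorname{cl}\Omega\subset\operatorname{int}\Omega.$$

This contradicts the weak minimality of $v$ in (3.1). ∎

THEOREM 3.2 (Strong Duality Theorem). *Let $x_0$ be weakly efficient for* (FP), *with numerator $y_0$ and admissible denominator $z_0$. Then*

$$\frac{y_0}{z_0}\in\text{W-Max}\bigcup_{s\in L}\psi(s).\tag{3.2}$$

*Proof.* The zero map belongs to $L$, and (3.1) gives

$$\psi(0)=\text{W-Min}\bigcup_{x\in E}\frac{F(x)}{G(x)}\ \ni\ \frac{y_0}{z_0}.$$

By Theorem 3.1, no $v\in\bigcup_{s\in L}\psi(s)$ satisfies $y_0/z_0<v$. ∎

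This completes the proof of the main theorem. We now determine its exact relation to the printed statement. Theorem 3.3 of [2] asserts that, for each weakly efficient $x_0$, relation (3.2) holds for some $y_0\in F(x_0)$ and $z_0\in G(x_0)$, under the following hypothesis.

**(A)** The set $E_0$ is invex, $F$ and $-G$ are $\Omega$-preinvex, and $H$ is $\Lambda$-preinvex, all with respect to one function $\eta$. Moreover, $H(\hat x)\cap(-\operatorname{int}\Lambda)\ne\emptyset$ for some $\hat x\in E_0$.

By Theorem 3.2, (A) is unnecessary when the denominator is admissible. The next theorem shows that it is insufficient otherwise.

THEOREM 3.3. *Suppose $z\in\operatorname{int}R^p_+$ is not admissible for $\Omega$. Then there is a problem* (FP) *satisfying* (A), *with single-valued affine data and $G\equiv\{z\}$, that has a weakly efficient solution at which* (3.2) *fails.*

*Proof.* Choose $\xi\in\Omega$ with $\xi/z\notin\operatorname{cl}\Omega$, and write $\mathbf 1=(1,\dots,1)$. Any sufficiently small $d\in\operatorname{int}\Omega$ satisfies

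$$d+\xi/z\notin\operatorname{cl}\Omega,\qquad \mathbf 1+d\in R^p_+.$$

Fix such a $d$. Let $n=m=1$, $E_0=[0,1]$, $\Lambda=R_+$, and

$$F(x)=\{z(\mathbf 1+xd)\},\qquad G(x)=\{z\},\qquad H(x)=\{x-1\}.$$

Then $F(x)\subset R^p_+$, $E=E_0$, and (A) holds with $\eta(x_1,x_2)=x_1-x_2$ and $\hat x=0$.

The objective value at $x$ is $\mathbf 1+xd$. Pointedness gives $-xd\notin\operatorname{int}\Omega$, so $x_0=0$ is weakly efficient. Its only value is $\mathbf 1$.

Define $s\in L$ by $s(w)=w\xi$. The quotient in (3.1) becomes $\ell(x)=\mathbf 1+xd+(x-1)\xi/z$, and

$$\ell(1)-\ell(x)=(1-x)(d+\xi/z)\notin\operatorname{int}\Omega\qquad\text{for all }x\in[0,1].$$

Hence $\mathbf 1+d=\ell(1)\in\psi(s)$. Since $\mathbf 1<\mathbf 1+d$, relation (3.2) fails. ∎

For the data of Example 2.1, one may take $d=(1,0)$. The weakly efficient primal value $(1,1)$ then lies strictly below the dual value $(2,1)$ in the order of $\Omega$.

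COROLLARY 3.4. *Fix $\Omega$. The assertion of* [2, Theorem 3.3] *holds for all problems satisfying* (A) *if and only if every $z\in\operatorname{int}R^p_+$ is admissible. In that case it also holds without* (A). *For closed $\Omega$, this happens exactly when $\Omega$ is an orthant.*

*Proof.* Combine Theorems 3.2, 3.3, and 2.1. ∎

*Remark* 3.1. In (3.1) the same $z$ divides $y$ and $s(w)$, as in the proofs of [2]. The notation $F/G+s(H)/G$ used there could also allow two independent elements of $G(x)$. The results above hold under that reading too. Indeed, the point used in Theorem 3.1 remains available, $\psi(0)$ is unchanged, and $G$ is single-valued in Theorem 3.3.

Finally, let $\psi_0(s)$ be defined by (3.1) with $E_0$ in place of $E$. Theorem 3.1 and its proof apply verbatim to $\psi_0$, but the zero multiplier need no longer work. We obtain a multiplier from one separation in $R\times R^m$. The ingredients are known: the expression $y-\lambda z$ comes from the parametric method [1, 5], comparison with multiples of a fixed vector from Pascoletti and Serafini [8], and the rank-one form of the multiplier from [4] (see also [2, 6, 10]).

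THEOREM 3.5. *Assume* (A). *Let $x_0$ be weakly efficient with numerator $y_0$ and denominator $z_0$, and put $\lambda=y_0/z_0$. Suppose that*

$$z\operatorname{int}\Omega=\operatorname{int}\Omega\ \text{ for all } z\in\bigcup_{x\in E_0}G(x),\qquad \lambda\Omega\subset\operatorname{cl}\Omega,\tag{3.3}$$

*as is always the case when $\Omega$ is an orthant. Then there is $s_0\in L$, vanishing on $H(x_0)\cap(-\Lambda)$, such that*

$$\lambda\in\psi_0(s_0)\qquad\text{and}\qquad\lambda\in\text{W-Max}\bigcup_{s\in L}\psi_0(s).$$

*Proof.* Fix $e\in\operatorname{int}\Omega$. Let $T=\bigcup_{x\in E_0}F(x)\times G(x)\times H(x)$ and

$$C=\{(t,r)\in R\times R^m\mid y-\lambda z<te\ \text{ and }\ r-w\in\Lambda\ \text{ for some }(y,z,w)\in T\}.$$

The set $C$ is convex. To see this, take two of its points and corresponding triples in $T$, and let bars denote convex combinations with the same weights. By (A), there is $(y,z,w)\in T$ with $\bar y-y\in\Omega$, $z-\bar z\in\Omega$, and $\bar w-w\in\Lambda$. Then $\bar r-w\in\Lambda$ and, by (3.3) and Lemma 1.1,

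$$\bar te-(y-\lambda z)=\big[\bar te-(\bar y-\lambda\bar z)\big]+(\bar y-y)+\lambda(z-\bar z)\in\operatorname{int}\Omega.$$

Also $(0,0)\notin C$. Otherwise some triple would have $w\in-\Lambda$ and, by (3.3), $y/z<\lambda$, contrary to weak efficiency.

If a nonempty convex set in a finite-dimensional space omits the origin, some nonzero linear functional is nonnegative on it [9, Theorem 11.3]. Thus there is $(\alpha,u)\ne(0,0)$ with

$$\alpha t+\langle u,r\rangle\ge0\qquad\text{for all }(t,r)\in C.\tag{3.4}$$

Take $\hat w\in H(\hat x)\cap(-\operatorname{int}\Lambda)$. For large positive $\tau$, the set $C$ contains $\{\tau\}\times(\hat w+\Lambda)$. Hence $\langle u,\cdot\rangle$ is bounded below on the cone $\Lambda$, and so is nonnegative there. Moreover, $\hat w+\Lambda$ is a neighbourhood of $0$. Therefore $\alpha\ge0$, and $\alpha=0$ would force $u=0$. Normalize so that $\alpha=1$, and define $s_0\in L$ by $s_0(w)=\langle u,w\rangle e$.

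Suppose $(y+s_0(w))/z<\lambda$ for some $(y,z,w)\in T$. By (3.3), $y-\lambda z<-\langle u,w\rangle e$. Then $(-\langle u,w\rangle-\varepsilon,\,w)\in C$ for small positive $\varepsilon$, contrary to (3.4). So no value of the Lagrangian lies strictly below $\lambda$.

If $w_0\in H(x_0)\cap(-\Lambda)$, then $(\varepsilon,w_0)\in C$ for every positive $\varepsilon$. Thus $\langle u,w_0\rangle\ge0$, and the reverse inequality holds because $-w_0\in\Lambda$. Hence $s_0(w_0)=0$ and

$$\lambda=\frac{y_0+s_0(w_0)}{z_0}\in\psi_0(s_0).$$

Finally, $\operatorname{int}\Omega$ is dense in $\Omega$ by Lemma 1.1, so (3.3) makes $z_0$ admissible. Theorem 3.1, applied to $\psi_0$, shows that $\lambda$ is weakly maximal. ∎

## REFERENCES

1. C. R. Bector, Duality in nonlinear fractional programming, *Z. Oper. Res.* **17** (1973), 183–193.
2. D. Bhatia and A. Mehra, Lagrangian duality for preinvex set-valued functions, *J. Math. Anal. Appl.* **214** (1997), 599–612.
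3. S. Chandra, B. D. Craven, and B. Mond, Multiobjective fractional programming duality: A Lagrangian approach, *Optimization* **22** (1991), 549–556.
4. H. W. Corley, Existence and Lagrangian duality for maximizations of set-valued functions, *J. Optim. Theory Appl.* **54** (1987), 489–501.
5. W. Dinkelbach, On nonlinear fractional programming, *Management Sci.* **13** (1967), 492–498.
6. E. Hernández, A. Löhne, L. Rodríguez-Marín, and C. Tammer, Lagrange duality, stability and subdifferentials in vector optimization, arXiv:1211.0419 (2012).
7. L.-J. Lin, Optimization of set-valued functions, *J. Math. Anal. Appl.* **186** (1994), 30–51.
8. A. Pascoletti and P. Serafini, Scalarizing vector optimization problems, *J. Optim. Theory Appl.* **42** (1984), 499–524.
9. R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, NJ, 1970.
10. C. Schrage, Remarks on Lagrange multiplier rules in set valued optimization, arXiv:1612.00255 (2016).
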